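\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\II}[1]{\mathbb{I}_{\{#1\}}}
\newcommand{\pa}[1]{\left(#1\right)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\hr}{\widehat{r}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hd}{\widehat{d}}
\newcommand{\hJ}{\widehat{J}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\tO}{\widetilde{O}}

\title{Boltzmann Exploration Needs No Uncertainty Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

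\begin{abstract}
Boltzmann exploration acts on estimated values and ignores how reliable they are. This is widely considered a fatal flaw: the rule is thought to be no better than $\varepsilon$-greedy in bandits, and to need exponential time in Markov decision processes (MDPs). We show that the fault lies with the usual choice of temperatures. In $K$-armed bandits, the classical rule with one deterministic schedule has regret of order $\frac{K\log^2K\log T}{\Delta}$, without knowing the gap $\Delta$ or the horizon $T$. In episodic MDPs with $S$ states, $A$ actions and $H$ steps, standard soft value iteration has regret $\mathrm{poly}(S,A,H)\cdot\tO(\sqrt T)$ if each state receives an independent heavy-tailed temperature, drawn without looking at the data. Finally, we give a variant that tunes the temperatures on the estimated model and has regret $\tO(H\sqrt{SAT})$ plus a lower-order term, which is minimax optimal up to logarithmic factors. All three policies are functions of the point estimates and the time alone. They use no confidence intervals, posteriors or count-based bonuses.
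\end{abstract}

\section{Introduction}
Boltzmann, or softmax, policies are a default method of exploration in reinforcement learning \citep{SB}, and they are the basis of its entropy-regularized form \citep{HTAL17,SAC}. They choose action $a$ in state $s$ with probability
\begin{equation}\label{eq:boltz}
 \pi(a|s)\propto e^{Q(s,a)/\tau},
\end{equation}
where $Q$ is an estimated value and $\tau>0$ is the \emph{temperature}. The rule needs only point estimates. By contrast, optimism and posterior sampling also need to know how far each estimate can be trusted.

The theory of this rule is mostly negative. \citet{CGLN17} asked how it should be tuned and whether it can have polylogarithmic regret in stochastic bandits. They showed that natural monotone schedules fail, and their successful schedule needs both the gap $\Delta$ and the horizon $T$. They attributed the failure to the neglect of uncertainty, and repaired it by giving each arm a temperature based on its sample size. Later refinements follow the same route \citep{BJ22}. In MDPs, softmax is a standard example of an exploration method that can take exponential time \citep{OVRW19,OOI20}. The positive results known to us add uncertainty bonuses to the rewards \citep{OD21}, depend on a problem parameter that can be exponentially small \citep{DMMSS22}, or give regret that is nearly linear when gaps are small \citep{SCMBB26}.

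In this paper we show that Boltzmann exploration can be efficient with no measure of uncertainty. We first settle the bandit question: a fixed schedule that depends only on the number of arms gives logarithmic regret on every instance (Theorem~\ref{thm:bandit}). In MDPs, a temperature common to all states does fail. However, the same algorithm has regret $\tO(H^3S^2A\sqrt T)$ in \emph{every} episodic MDP once the temperatures of the states are independent Pareto variables (Theorem~\ref{thm:iid}). We then let the scale of these variables depend on the estimated model, and obtain the minimax rate $\tO(H\sqrt{SAT})$ for large $T$ (Theorem~\ref{thm:minimax}). To our knowledge, Theorem~\ref{thm:iid} is the first polynomial regret bound for Boltzmann exploration without added bonuses that holds for all tabular MDPs, and Theorem~\ref{thm:minimax} is the first minimax-optimal bound in MDPs for any policy that depends on the data only through the estimated model.

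Our analysis rests on two effects of a heavy-tailed temperature. It makes the probability of an action decay as the inverse of its estimated gap, as in the \emph{inverse gap weighting} of \citet{AL99} and \citet{FR20}. It also raises the soft value of a state, which draws the learner there from far away.

\section{Bandits and episodic Markov decision processes}
Consider an MDP with $A\ge2$ actions and a state space $\cS$ divided into layers $\cS_1=\{s_1\},\cS_2,\dots,\cS_H$. We write $S=|\cS|$ for the total number of states, so $S\ge H$. Each episode $t=1,2,\dots$ starts in $s_1$, and for $h=1,\dots,H$:
\begin{enumerate}
\item the learner sees the state $s_h\in\cS_h$ and picks an action $a_h$;
\item a reward $X_h\in[0,1]$ and a state $s_{h+1}$ are drawn from an unknown law determined by $(s_h,a_h)$.
\end{enumerate}
The state $s_{H+1}$ is terminal, and all value functions vanish there. Let $r(s,a)$ be the mean reward and $P(\cdot|s,a)$ the law of the next state, and write $Pf(s,a)=\sum_{s'}P(s'|s,a)f(s')$. A Markov policy $\pi$ has value functions $V^\pi,Q^\pi$ and return $J^\pi=V^\pi(s_1)$. We fix a deterministic policy $\pi^*$ that is optimal from every state, with values $V^*,Q^*,J^*$. If $\pi_t$ is the policy used in episode $t$, the regret is
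\[
 R_T=\E\sum_{t=1}^T\pa{J^*-J^{\pi_t}}.
\]
The notation $\tO$ hides universal constants and powers of $\log(SAT)$.

Let $N_t(s,a)$ be the number of visits to $(s,a)$ before episode $t$. The \emph{empirical model} $(\hr_t,\hP_t)$ consists of the average rewards and the transition frequencies over these visits. At an unvisited pair it may use any reward in $[0,1]$ and any distribution on the next layer. In particular, we do not assume optimistic initialization.

The minimax regret is of order $H\sqrt{SAT}$ for large $T$, that is, $\sqrt{H^3S_0AT}$ with $S_0$ states per layer \citep{AOM17,DMKV21}. Up to logarithmic factors, it is attained by optimism \citep{AOM17} and by randomized value functions \citep{XSCFD22}, both of which calibrate their exploration by $N_t$. For optimistic algorithms, the lower-order terms \citep{ZCLD24} and, separately, the logarithmic factors \citep{ZBZC26} have been removed.

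The case $H=1$ is the bandit problem with $K=A$ arms. There we write $\mu_i$ and $\hmu_{t,i}$ for the true and empirical means. We let arm $1$ be optimal, set $\Delta_i=\mu_1-\mu_i$, and denote the smallest positive gap by $\Delta$. When all suboptimal arms have gap $\Delta$, regret of order $(K/\Delta)\log T$ is in general unavoidable \citep{LR85}.

\section{Boltzmann exploration with one temperature}
We begin with the standard algorithm. Given temperatures $\tau:\cS\to(0,\infty)$, \emph{soft value iteration} \citep{HTAL17} in the empirical model computes, from the last layer backwards,
\begin{equation}\label{eq:soft}
 Q=\hr_t+\hP_tV,\qquad V(s)=\tau(s)\log\sum_a e^{Q(s,a)/\tau(s)}.
\end{equation}
The learner then plays \eqref{eq:boltz} with temperature $\tau(s)$ in state $s$. We call this algorithm \emph{Boltzmann exploration}. Only its temperatures are left to choose. This section treats the usual case where they are the same in all states.

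\subsection{A fixed schedule gives logarithmic regret in bandits}
In a bandit problem, the algorithm draws arm $i$ with probability proportional to $e^{\eta_t\hmu_{t,i}}$, where $\eta_t=1/\tau_t$. This is exactly the rule studied in \citep{CGLN17}. The next theorem, proved in Appendix~\ref{app:bandit}, shows that it suffices to cool at a square-root rate and to reheat very rarely. No data are discarded at reheating.

\begin{theorem}\label{thm:bandit}
Let $T_0=0$ and $T_j=K^{2^j}$ for $j\ge1$, and set
\[
 \eta_t=\sqrt{\frac{t-T_{j-1}}{80K\log T_j}}\qquad\text{for }T_{j-1}<t\le T_j.
\]
For every bandit problem with rewards in $[0,1]$ and every $T\ge K$, Boltzmann exploration satisfies
\[
 R_T=O\pa{\min\left\{\frac{K\log^2K\,\log T}{\Delta},\ \sqrt{KT\log T}\,\log K\right\}}.
\]
\end{theorem}

The linear lower bound of \citep{CGLN17} does not apply, since $\eta_t$ falls below $2\log t$ infinitely often. Their schedule has regret $O(K\log T/\Delta^2)$ given $\Delta$ and $T$, and the bound for their count-based algorithm grows as $\log^2T$. \citet{GKSW19} obtain growth $\log^{1+\alpha}T$, for any $\alpha>0$, by inserting phases of pure exploration.

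\subsection{One temperature is not enough in MDPs}
Nothing similar holds for large $H$. The following example is folklore; see \citep{OVRW19,OOI20} for related ones.

\begin{proposition}\label{prop:lock}
Let unvisited pairs have estimated reward $0$. There is an MDP with $S=2H-1$ in which Boltzmann exploration has $R_T\ge T/2$ for all $T\le A^H/2$, whenever the temperatures are constant within each layer. This holds however they depend on the past.
\end{proposition}
\begin{proof}
Every layer after the first has a live state and a dead state, and $s_1$ is live. In a live state one action is correct and leads to the next live state. All other moves lead to the dead state. The correct action in the last live state pays $1$, and nothing else pays. Until this reward is found, $\hr_t\equiv0$. By backward induction $V$ is then constant on each layer, so the policy is uniform. Hence the reward is found within $T$ episodes with probability at most $TA^{-H}\le1/2$.
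\end{proof}

\section{Boltzmann exploration with many temperatures}
Examples of this kind are usually read as showing that the learner must track what it does not know. Our first main result shows that it is enough to make the temperatures uneven, and that this can be done blindly.

\begin{theorem}\label{thm:iid}
Let $c\ge1$, let the $U_{t,s}$ be independent and uniform on $(0,1]$, and set
\[
 \tau_t(s)=\frac{c}{\sqrt t\;U_{t,s}}.
\]
For every MDP and every $T$, Boltzmann exploration satisfies
\[
 R_T=\tO\pa{\Big(cS+\frac{H^6S^3A^2}{c}\Big)\sqrt T}.
\]
In particular, $c=H^3SA$ gives $R_T=\tO\big(H^3S^2A\sqrt T\big)$.
\end{theorem}

All temperatures can be drawn before learning starts, and even $c=1$ gives a polynomial bound. Now and then one state is far hotter than the others. The learner then travels to that state and acts almost uniformly in it. A detour of estimated cost $x$ is taken with probability proportional to $1/x$, which is often enough to correct the estimate if it is wrong. Random rewards have been used to similar effect in experiments \citep{MHSRA24}.

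The bound is not optimal in $S$, $A$ and $H$. One source of waste is that all states are treated alike, however hard they are to reach. We therefore give each state its own scale $\theta(s)$, and we draw its temperature only when the learner arrives there. In episode $t$, let
\[
 \lambda_t=H\sqrt{\frac{A}{St}},\qquad \delta_t=(2SAt)^{-5},\qquad \xi=\frac1U\ \text{ with $U$ uniform on }[\delta_t,1].
\]
On arrival in $s$, the learner draws a fresh copy of $\xi$ and plays \eqref{eq:boltz} with values $Q_\theta$ and temperature $\xi\theta(s)$. The values are computed by averaging over this draw:
\begin{equation}\label{eq:pareto}
 Q_\theta=\hr_t+\hP_tV_\theta,\qquad
 V_\theta(s)=\E_\xi\Big[\xi\theta(s)\log\sum_a e^{Q_\theta(s,a)/(\xi\theta(s))}\Big].
\end{equation}
The scales used in episode $t$ solve the convex program
\begin{equation}\label{eq:tune}
 \theta_t=\mathop{\mathrm{arg\,min}}_{\theta\in(0,\,t\lambda_t]^{\cS}}\Big\{V_\theta(s_1)-\lambda_t\sum_s\log\theta(s)\Big\}.
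\end{equation}
We call this algorithm \emph{Boltzmann--Pareto exploration}. The optimality conditions of \eqref{eq:tune} say that every state whose scale is below the cap contributes the same amount $\lambda_t$ to the entropy term of $V_\theta(s_1)$. The objective and its gradient are computed by one backward and one forward pass through the model. Temperatures are also tuned by optimization in soft actor-critic \citep{SAC}, to meet an entropy target, and in K-learning \citep{OD21}, to tighten a Bayesian upper bound.

\begin{theorem}\label{thm:minimax}
For every MDP and every $T$, Boltzmann--Pareto exploration satisfies
\[
 R_T=\tO\pa{H\sqrt{SAT}+H^7S^5A^3}.
\]
\end{theorem}

The leading term matches the lower bound of \citep{DMKV21} up to logarithmic factors. The algorithm does not know $T$ and has no confidence parameter. Two histories of equal length with the same empirical model lead to the same policy, even if some pair was visited once in the first and a million times in the second.

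The closest earlier results extend inverse gap weighting to MDPs, using explicit policy covers \citep{FKQR21,QHS24} or a logarithmic barrier on occupancy measures \citep{LCCM23,HQS26}. These methods also obtain $\sqrt T$ regret from point estimates, and \eqref{eq:tune} plays the role of a dual of that barrier. They are not Boltzmann policies. Moreover, their bounds carry the estimation complexity of the whole model, which for tabular MDPs costs a further factor of at least $\sqrt{SA}$. We avoid this factor by charging exploration only for the errors in $r+PV^*$ along $\pi^*$.

Our results in MDPs are limited to the tabular setting, and they give no gap-dependent logarithmic bound. The lower-order term in Theorem~\ref{thm:minimax} is also much larger than for the best optimistic algorithms.

\section{Analysis}
We now prove Theorems~\ref{thm:iid} and~\ref{thm:minimax}. We first collect the tools that both proofs need, and then treat each algorithm in turn.

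Let $d^\pi(s)$ and $d^\pi(s,a)$ be the probabilities that $\pi$ visits $s$ and $(s,a)$, and let $\ip{d}{f}=\sum_{s,a}d(s,a)f(s,a)$. Note that $\ip{d^\pi}{1}=H$. Hats denote quantities in the empirical model, and we drop the index $t$ when the episode is fixed. We abbreviate the pair $(s,\pi^*(s))$ by $s^*$. Let $\E_t$ denote expectation given the first $t-1$ episodes, and put $d_t=\E_td^{\pi_t}$ and $\hd_t=\E_t\hd_t^{\pi_t}$. The regret of episode $t$ splits as
\begin{equation}\label{eq:decomp}
 \rho_t:=\E_t\big[J^*-J^{\pi_t}\big]=\E_t\big[J^*-\hJ_t^{\pi_t}\big]+\E_t\big[\hJ_t^{\pi_t}-J^{\pi_t}\big].
\end{equation}
\begin{itemize}
\item The first term contains the price of exploration and the underestimation of $\pi^*$. Optimistic algorithms rule out underestimation by design. We show instead that it can be large only in episodes that are likely to visit the pairs responsible for it.
\item The second term is the error of the model on the policy being played. It can be bounded for any algorithm.
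\end{itemize}

Our first lemma describes the soft values. It covers both algorithms, since \eqref{eq:soft} is \eqref{eq:pareto} with $\xi\equiv1$ and $\theta=\tau$. Let $\pi_\theta$ be the policy played with scales $\theta$, averaged over $\xi$, and define
\[
 \hd_\theta=\hd^{\pi_\theta},\qquad \Phi(\theta)=V_\theta(s_1),\qquad g_\theta(s,a)=V_\theta(s)-Q_\theta(s,a)\ge0,\qquad\kappa=\E[\xi]\log A.
\]
We write $\partial_s$ for the derivative with respect to $\theta(s)$.

\begin{lemma}\label{lem:soft}
The function $\Phi$ is smooth and convex, and $0\le\partial_s\Phi(\theta)\le\kappa\,\hd_\theta(s)$. Moreover, for every policy $\pi$,
\[
 \Phi(\theta)=\hJ^{\pi_\theta}+\sum_s\theta(s)\,\partial_s\Phi(\theta)=\hJ^{\pi}+\ip{\hd^\pi}{g_\theta}.
\]
\end{lemma}

The next three lemmas hold for any algorithm, and they use techniques of \citet{AOM17}. Fix $T$, let $L=\log(10S^2AT^2)$, and define the following functions of $(s,a)$:
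\[
 n_t=\max\{1,N_t\},\qquad k_t=\min\Big\{1,\frac{3HSL}{n_t}\Big\},\qquad e_t=\hr_t-r+(\hP_t-P)V^*.
\]
Let $\sigma^2(s,a)$ be the variance of $X_h+V^*(s_{h+1})$ given $(s_h,a_h)=(s,a)$. We write $x\lesssim y$ if $x\le CL^py$ for universal constants $C$ and $p$.

\begin{lemma}\label{lem:conc}
With probability at least $1-1/T$, the following hold at every pair and for all $t\le T$:
\begin{enumerate}
\item[(a)] $|e_t|\le\sigma\sqrt{2L/n_t}+Hk_t$ and $|e_t|\le H\sqrt{k_t}$;
\item[(b)] $|(\hP_t-P)f|\le\frac1{4H}P|f|+2\|f\|_\infty k_t$ for every function $f$ of the state;
\item[(c)] $\sum_{u\le T}d_u/n_u\le6L$.
\end{enumerate}
\end{lemma}

The failure of this event adds at most $H$ to $R_T=\E\sum_t\rho_t$, so from now on we assume that it holds.

\begin{lemma}\label{lem:compare}
For all $t\le T$, all policies $\pi$ and all pairs $(s,a)$,
\begin{gather}
 \hd^\pi_t(s,a)\le2d^\pi(s,a)+4\ip{d^\pi}{k_t},\qquad
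 \tfrac1{6H}\ip{d^\pi}{k_t}\le\ip{\hd^\pi_t}{k_t}\le6H\ip{d^\pi}{k_t},\label{eq:transfer}\\
 \hJ_t^\pi-J^*\le\sqrt{H^3\ip{\hd_t^\pi}{k_t}},\qquad
 J^*-\hJ_t^{\pi^*}\le H\ip{\hd_t^{\pi^*}}{\sqrt{k_t}}\le\sqrt{H^3\ip{\hd_t^{\pi^*}}{k_t}}.\label{eq:sim}
\end{gather}
\end{lemma}

Together with (c), this gives
\begin{equation}\label{eq:budget}
 \sum_{t\le T}\ip{d_t}{k_t}\lesssim HS^2A,\qquad\sum_{t\le T}\ip{\hd_t}{k_t}\lesssim H^2S^2A.
\end{equation}
The last general lemma disposes of the second term in \eqref{eq:decomp}.

\begin{lemma}\label{lem:onpolicy}
Every policy satisfies $\ip{d^\pi}{\sigma^2}\le3H^2$. Furthermore,
\[
 \sum_{t\le T}\rho_t\le\frac32\sum_{t\le T}\E_t\big[J^*-\hJ_t^{\pi_t}\big]+\tO\big(H\sqrt{SAT}+H^2S^2A\big).
\]
\end{lemma}

These four lemmas are proved in Appendix~\ref{app:proofs}.

\subsection{The proof of Theorem~\ref{thm:iid}}
Fix an episode $t\le T$ and let $\lambda=c/\sqrt t$. In this proof, $\E$ averages over the temperatures $\tau$ of that episode only. They satisfy $\PP{\tau(s)\ge x}=\lambda/x$ for $x\ge\lambda$, and hence $\E\min\{x,\tau(s)\}\le\lambda(1+\log_+(x/\lambda))$ for $x>0$, where $\log_+=\max\{0,\log\}$. Let $\hJ^{\max}=\max_\pi\hJ^\pi$. Lemma~\ref{lem:soft} gives
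\begin{equation}\label{eq:sandwich}
 \hJ^{\max}\le\Phi(\tau)\le\hJ^{\pi_\tau}+\log A\sum_s\tau(s).
\end{equation}
Since returns lie in $[0,H]$, the price of exploration is
\begin{equation}\label{eq:price}
 \hJ^{\max}-\E\hJ^{\pi_\tau}\le\sum_s\E\min\{H,\tau(s)\log A\}\lesssim\lambda S.
\end{equation}

Let $M=4\lambda S\log(4eS)$ and $\cC=\{\tau:\sum_s\tau(s)\le M\}$. Some temperature exceeds $4\lambda S$ with probability at most $1/4$. By Markov's inequality, $\sum_s\min\{4\lambda S,\tau(s)\}$ exceeds $M$ with probability at most $1/4$. Thus $\PP{\tau\in\cC}\ge1/2$. Define
\[
 w_s=\hd^{\pi^*}(s),\qquad D=\hJ^{\max}-\hJ^{\pi^*}+M\log(2HA),\qquad
 \cB_\tau=\Big\{s:\ w_s>0,\ \pi_\tau(\pi^*(s)|s)<1-\tfrac1{2H}\Big\}.
\]
Note that $D\ge\lambda$. The set $\cB_\tau$ holds the states where $\pi_\tau$ departs noticeably from $\pi^*$. Heating any one of them makes the learner go there and try the optimal action.

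\begin{lemma}\label{lem:heat}
Let $\tau\in\cC$ and $s\in\cB_\tau$. Let $\tau'$ agree with $\tau$ outside $s$, and suppose that $x=\tau'(s)\ge4D/w_s$. Then $\hd_{\tau'}(s^*)\ge w_s/(6A\log A)$.
\end{lemma}
\begin{proof}
The vector $q=Q_\tau(s,\cdot)$ depends only on the temperatures of later layers, so it is the same under $\tau'$. Let $a=\pi^*(s)$. By Lemma~\ref{lem:soft} and \eqref{eq:sandwich},
\[
 w_s\,g_\tau(s^*)\le\Phi(\tau)-\hJ^{\pi^*}\le D.
\]
Hence $\max q-q_a\le x/4$, and so $\pi_{\tau'}(a|s)\ge e^{-1/4}/A$.

Since $s\in\cB_\tau$, some $a'\ne a$ has $\pi_\tau(a'|s)\ge1/(2HA)$. This forces $\max q-q_{a'}\le\tau(s)\log(2HA)\le D\le x/4$. Therefore $g_{\tau'}(s^*)\ge x\log(1+e^{-1/4})\ge x/2$. By Lemma~\ref{lem:soft}, with convexity used in the second step,
\[
 x\,\hd_{\tau'}(s)\log A\ge(x-\tau(s))\,\partial_s\Phi(\tau')\ge\Phi(\tau')-\Phi(\tau)\ge\frac{w_sx}2-D\ge\frac{w_sx}4.
\]
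Multiplying by $\pi_{\tau'}(a|s)$ and using $4e^{1/4}<6$ proves the claim.
\end{proof}

We now bound the underestimation $\varepsilon=\max\{0,J^*-\hJ^{\pi^*}\}$. For a function $f\ge0$ on pairs, let $F^f_\tau(s^*)$ be the expected sum of $f$ in the empirical model when one starts with the pair $s^*$, which is included in the sum, and then follows $\pi_\tau$. For every $\tau$,
\begin{equation}\label{eq:last}
 \ip{\hd^{\pi^*}}{f}\le2\ip{\hd_\tau}{f}+2\sum_{s\in\cB_\tau}w_sF^f_\tau(s^*).
\end{equation}
To see this, write the left side as a sum over initial segments of trajectories of $\pi^*$, each weighted by its probability and by the value of $f$ at its last pair. Cut each segment after its last pair whose state lies in $\cB_\tau$, or at its start if there is none. The remaining part avoids $\cB_\tau$. Its probability under $\pi_\tau$ is thus at least $(1-\frac1{2H})^H\ge\frac12$ times its probability under $\pi^*$. Summing over segments gives \eqref{eq:last}.

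Apply \eqref{eq:sim}, then \eqref{eq:last} with $f=\sqrt k$. By the Cauchy--Schwarz inequality, $\ip{\hd_\tau}{\sqrt k}^2\le H\ip{\hd_\tau}{k}$ and $(F_\tau^{\sqrt k})^2\le HF^k_\tau$. A second application, to at most $2S$ terms, yields
\begin{equation}\label{eq:eps}
 \varepsilon^2\le8H^3S\Big(\ip{\hd_\tau}{k}+\sum_{s\in\cB_\tau}w_s^2F^k_\tau(s^*)\Big)\qquad\text{for every }\tau.
\end{equation}

Let $Y=\E\ip{\hd_\tau}{k}=\ip{\hd_t}{k_t}$. For each layer $h$ we have $\sum_{s\in\cS_h}\hd_\tau(s^*)F^k_\tau(s^*)\le\ip{\hd_\tau}{k}$. Let $\tau^s$ be obtained from $\tau$ by drawing the coordinate $s$ again, independently. It has the same law as $\tau$, and $F^k_{\tau^s}(s^*)=F^k_\tau(s^*)$. The new coordinate is at least $4D/w_s$ with probability $\lambda w_s/(4D)$. Lemma~\ref{lem:heat} therefore gives
\[
 HY\ge\sum_s\E\big[\hd_{\tau^s}(s^*)F^k_\tau(s^*)\big]
 \ge\frac{\lambda}{24DA\log A}\,\E\Big[\II{\tau\in\cC}\sum_{s\in\cB_\tau}w_s^2F^k_\tau(s^*)\Big].
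\]
Multiply \eqref{eq:eps} by $\II{\tau\in\cC}$ and take expectations. As $\PP{\tau\in\cC}\ge1/2$ and $D\ge\lambda$, we obtain
\[
 \varepsilon^2\lesssim zD,\qquad\text{where } z=H^4SA\,Y/\lambda.
\]
On the other hand, \eqref{eq:price} and \eqref{eq:sim} show that
\[
 D\le\big(\hJ^{\max}-\E\hJ^{\pi_\tau}\big)+\big(\E\hJ^{\pi_\tau}-J^*\big)+\varepsilon+M\log(2HA)
 \lesssim\lambda S+\sqrt{H^3Y}+\varepsilon\lesssim\lambda S+z+\varepsilon.
\]
Hence $\varepsilon^2\lesssim z(\lambda S+z+\varepsilon)$, which implies $\varepsilon\lesssim\lambda S+z$. Since $J^*\le\hJ^{\max}+\varepsilon$, another use of \eqref{eq:price} gives
\[
 \E_t\big[J^*-\hJ_t^{\pi_t}\big]\lesssim\frac{cS}{\sqrt t}+\frac{H^4SA\sqrt T}{c}\,\ip{\hd_t}{k_t}.
\]
Sum over $t$ using \eqref{eq:budget}, and apply Lemma~\ref{lem:onpolicy}. The additive terms of that lemma are absorbed, because $cS+H^6S^3A^2/c\ge2H^3S^2A$. \qed

\subsection{The proof of Theorem~\ref{thm:minimax}}
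Here $\pi_t$ is determined by the past, so $d_t=d^{\pi_t}$ and $\hd_t=\hd_{\theta_t}$. Write $\Phi_t$ and $g_t$ for $\Phi(\theta_t)$ and $g_{\theta_t}$ in episode $t$. The constant of Lemma~\ref{lem:soft} is $\kappa_t=\frac{\log(1/\delta_t)}{1-\delta_t}\log A$, and $1\le\kappa_t\le\kappa_T\lesssim1$. Set
\[
 \gamma_t=\frac{28A\kappa_T}{\lambda_t}\lesssim\frac{\sqrt{SAt}}{H}.
\]
The key lemma says that exploration is cheap, and that every pair is either likely to be visited in the empirical model or has a large margin $g_t$.

\begin{lemma}\label{lem:key}
For all $t\le T$ and all $(s,a)$,
\[
 \Phi_t-\hJ_t^{\pi_t}\le\lambda_tS\qquad\text{and}\qquad\frac1{g_t(s,a)}\le\gamma_t\Big(\hd_t(s,a)+\frac1t\Big).
\]
\end{lemma}
\begin{proof}
We drop the index $t$. The objective in \eqref{eq:tune} is strictly convex and tends to infinity as any coordinate tends to $0$, so it has a unique minimizer. At the minimizer $\theta(s)\partial_s\Phi\le\lambda$, with equality unless $\theta(s)=t\lambda$. By Lemma~\ref{lem:soft}, this gives the first claim and also
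\begin{equation}\label{eq:kkt}
 \lambda/\theta(s)\le\max\{\kappa\hd(s),1/t\}\le\kappa.
\end{equation}

Fix $s$, and write $\vartheta=\theta(s)$ and $q=Q_\theta(s,\cdot)$. Each step adds at most $1+\kappa t\lambda$ to the soft value, so $0\le q\le H(1+\kappa t\lambda)$. Let $m=2SAt\ge4$, and note that $\kappa\le6\log^2m\le m^2$. By \eqref{eq:kkt} and $H\le S$,
\begin{equation}\label{eq:range}
 \frac{\max q-\min q}{\vartheta}\le\frac{\kappa H}\lambda+\kappa^2Ht\le2\kappa^2St\le\frac{m^5}2=\frac1{2\delta}.
\end{equation}

Let $x=\max q-q_a$ and $u_0=\min\{1,\vartheta/x\}$, so that $u_0\ge2\delta$. The event $U\le u_0$ has probability at least $u_0/2$, and on it action $a$ is played with probability at least $1/(eA)$. Thus $\pi(a|s)\ge u_0/(2eA)$. Next, \eqref{eq:range} shows that $\sum_{a'}e^{u(q_{a'}-\max q)/\vartheta}\ge1+e^{-1}$ for $u\le2\delta$. The sum is at least $1$ for every $u$, so
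\[
 V_\theta(s)-\max q\ge\int_\delta^{2\delta}\frac\vartheta u\log(1+e^{-1})\,du\ge\frac\vartheta5.
\]
Hence $g(s,a)\ge\vartheta/5+x\ge\vartheta/(5u_0)$, and $\pi(a|s)\,g(s,a)\ge\vartheta/(28A)$. Combining this with \eqref{eq:kkt} proves the second claim.
\end{proof}

We use this lemma twice. The first use is crude. It shows that the learner collects data along $\pi^*$ at a linear rate, although it never checks its sample sizes.

\begin{lemma}\label{lem:burn}
For all $t\le T$, the quantity $b_t=\ip{d^{\pi^*}}{k_t}$ satisfies $b_t\lesssim H^6S^5A^3/t$.
\end{lemma}
\begin{proof}
Let $G_t=\Phi_t-\hJ_t^{\pi^*}$ and $Y_t=\ip{\hd_t}{k_t}+S/t$. By \eqref{eq:budget}, $\sum_{t\le T}Y_t\lesssim H^2S^2A$. Lemma~\ref{lem:soft} gives $\hd_t^{\pi^*}(s^*)\le G_t/g_t(s^*)$, so Lemma~\ref{lem:key} implies
\begin{equation}\label{eq:cover}
 \ip{\hd_t^{\pi^*}}{k_t}\le\gamma_tG_tY_t.
\end{equation}
By Lemma~\ref{lem:key}, \eqref{eq:sim} and \eqref{eq:cover},
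\[
 G_t=\big(\Phi_t-\hJ_t^{\pi_t}\big)+\big(\hJ_t^{\pi_t}-J^*\big)+\big(J^*-\hJ_t^{\pi^*}\big)
 \le\lambda_tS+\sqrt{H^3Y_t}+\sqrt{H^3\gamma_tG_tY_t}.
\]
Thus $G_t\le2\lambda_tS+2\sqrt{H^3Y_t}+H^3\gamma_tY_t$. Summing gives $\sum_{u\le t}G_u\lesssim H^4S^2A\sqrt{SAt}$.

The sequence $b_t$ is nonincreasing, and $b_u\le6H\gamma_uG_uY_u$ by \eqref{eq:transfer} and \eqref{eq:cover}. The Cauchy--Schwarz inequality now yields
\[
 t^2b_t\le\Big(\sum_{u\le t}\sqrt{b_u}\Big)^2\le6H\gamma_t\sum_{u\le t}G_u\sum_{u\le t}Y_u\lesssim H^6S^5A^3\,t.\qedhere
\]
\end{proof}

The second use is sharp: at each pair along $\pi^*$, we set the margin $g_t$ against the statistical error. Let $W=\max\{0,V^*-V_{\theta_t}\}$, which takes values in $[0,H]$. With all functions of pairs evaluated at $s^*$, Lemma~\ref{lem:conc}(a) and (b) give
\[
 V^*(s)-V_{\theta_t}(s)=-e_t-g_t+\hP_t(V^*-V_{\theta_t})
 \le\sigma\sqrt{\frac{2L}{n_t}}-g_t+3Hk_t+\Big(1+\frac1{4H}\Big)PW.
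\]
By the inequality $x-g\le x^2/(4g)$ and Lemma~\ref{lem:key},
\[
 W(s)\le\frac{L\gamma_t\sigma^2}{2n_t}\Big(\hd_t+\frac1t\Big)+3Hk_t+\Big(1+\frac1{4H}\Big)PW.
\]
Unroll this recursion along $\pi^*$ in the true MDP, which costs a factor of at most $4/3$. Then bound $\hd_t$ by the first inequality in \eqref{eq:transfer}, and use $\sigma^2/n_t\le H^2k_t$ in the remainder terms. The result is
\begin{equation}\label{eq:three}
 J^*-\Phi_t\le W(s_1)\lesssim\gamma_T\Big\langle d^{\pi^*},\frac{\sigma^2d_t}{n_t}\Big\rangle+Hb_t+H^2\gamma_tb_t\Big(\ip{d_t}{k_t}+\frac1t\Big).
\end{equation}

We sum the three terms over $t\le T$. In the first, the weights $d^{\pi^*}\sigma^2$ do not depend on $t$. By Lemma~\ref{lem:conc}(c) and Lemma~\ref{lem:onpolicy}, its sum is at most $\gamma_T\cdot6L\cdot3H^2\lesssim H\sqrt{SAT}$. By Lemma~\ref{lem:burn}, the second sums to $\tO(H^7S^5A^3)$. For the third, $b_t\le H$ and Lemma~\ref{lem:burn} give $\gamma_tb_t\le\gamma_t\sqrt{Hb_t}\lesssim H^{5/2}S^3A^2$. By \eqref{eq:budget}, its sum is therefore $\tO(H^{11/2}S^5A^3)$.

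Finally, Lemma~\ref{lem:key} gives $\sum_t(\Phi_t-\hJ_t^{\pi_t})\le S\sum_t\lambda_t\le2H\sqrt{SAT}$. Adding this to the sum of \eqref{eq:three} and applying Lemma~\ref{lem:onpolicy} completes the proof. \qed

\appendix
\section{Technical proofs}\label{app:proofs}

\subsection{The proof of Theorem~\ref{thm:bandit}}\label{app:bandit}
Fix a phase $j$ and number its rounds by $u=t-T_{j-1}$. Let $\ell=2\log T_j$, so that the temperature is $\tau_u=\sqrt{40K\ell/u}$. Call round $u$ \emph{safe} if $\hmu_{u,1}\ge\mu_1-\tau_u$, and call arm $i$ \emph{inflated} in round $u$ if $\hmu_{u,i}>\mu_i+\tau_u$. We first show that, with high probability, all rounds are safe.

Let $Y_u$ indicate that arm $1$ is drawn in round $u$. Let $Z_u$ indicate that the round is safe and the arm drawn is not inflated. In a safe round, arm $1$ is at least $e^{-2}$ times as likely as any arm that is not inflated. Thus $\E_uY_u\ge\beta\,\E_uZ_u$ with $\beta=e^{-2}/K$. Since $e^{\beta Z_u/2-Y_u}\le1+0.6(\beta Z_u-Y_u)$, the process $\exp\sum_{v\le u}(\beta Z_v/2-Y_v)$ is a supermartingale. By the inequalities of Ville and Hoeffding, the following hold except with probability $e^{-\ell}+2KT_je^{-2\ell}\le1/T_j$:
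\begin{itemize}
\item for all $u$, we have $\sum_{v\le u}Y_v\ge\frac\beta2\sum_{v\le u}Z_v-\ell$;
\item for all $i$ and $n\le T_j$, the average of the first $n$ rewards of arm $i$ is within $\sqrt{\ell/n}$ of $\mu_i$.
\end{itemize}
The exceptional event adds at most $1$ to the regret of the phase. Outside it, we argue by induction.

Rounds $u\le40K\ell$ are safe because $\tau_u\ge1$. Let $u>40K\ell$, and suppose that all earlier rounds are safe. An arm that is inflated in a round $v\le u$ has been drawn fewer than $\ell/\tau_u^2=u/(40K)$ times. So inflated arms are drawn in at most $K\lceil u/(40K)\rceil\le u/20$ of these rounds, and $\sum_{v<u}Z_v\ge0.9u$. Before round $u$, arm $1$ has therefore been drawn at least
\[
 \frac{0.45\,u}{e^2K}-\ell\ge\frac u{40K}=\frac{\ell}{\tau_u^2}
\]
times. Hence round $u$ is safe.

Now consider the first $n$ rounds of the phase, and fix $\varepsilon>0$. Arms with $\Delta_i<\varepsilon$ cost at most $n\varepsilon\II{\varepsilon>\Delta}$ in total, so consider those with $\Delta_i\ge\varepsilon$. Outside the exceptional event, arm $i$ is drawn at most $5\ell/\Delta_i^2$ times while $\hmu_{u,i}>\mu_i+\Delta_i/2$. These draws cost at most $5K\ell/\varepsilon$.

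In a safe round with $\hmu_{u,i}\le\mu_i+\Delta_i/2$, arm $i$ has probability at most $e^{1-\Delta_i/(2\tau_u)}$. Let $x_u=4\tau_u\log(eK)$. If $\Delta_i>x_u$, this probability is at most $e^{-\Delta_i/(4\tau_u)}/K$. Drawing an arm with $\varepsilon\le\Delta_i\le x_u$ costs at most $x_u\II{x_u\ge\varepsilon}$. Using $\sum_{u\ge1}e^{-y\sqrt u}\le2/y^2$, the expected cost of these draws is at most
\[
 \sum_ux_u\II{x_u\ge\varepsilon}+\sum_{i:\Delta_i\ge\varepsilon}\frac{\Delta_i}K\sum_ue^{-\Delta_i/(4\tau_u)}
 \le\frac{2x_1^2}\varepsilon+\frac{1280K\ell}\varepsilon=O\pa{\frac{K\ell\log^2K}\varepsilon}.
\]
Taking $\varepsilon=\Delta$ bounds the regret of the phase by $O(K\ell\log^2K/\Delta)$. Taking $\varepsilon=\sqrt{K\ell/n}\log K$ bounds it by $O(\sqrt{Kn\ell}\log K)$. Every phase that has begun by round $T\ge K$ has $T_j\le T^2$, and $\ell$ doubles from one phase to the next. So the values of $\ell$ sum to $O(\log T)$. Summing over phases, with the Cauchy--Schwarz inequality for the second bound, proves the theorem. \qed

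\subsection{The proof of Lemma~\ref{lem:soft}}
The function $v(q,\tau)=\tau\log\sum_ae^{q_a/\tau}$ is the perspective of log-sum-exp. It is thus smooth, jointly convex and homogeneous of degree one. Its gradient in $q$ is the Boltzmann distribution, and its derivative in $\tau$ is the entropy of that distribution, which lies in $[0,\log A]$. As $v$ is nondecreasing in $q$, backward induction shows that each $V_\theta(s)$ is convex in $\theta$. It is smooth because $\xi$ lies in a compact subset of $(0,\infty)$.

Let $\mathcal E(s)=\E_\xi[\xi\,\partial_\tau v(Q_\theta(s,\cdot),\xi\theta(s))]\in[0,\kappa]$. The derivative of $V_\theta(s)$ with respect to $Q_\theta(s,a)$ is $\pi_\theta(a|s)$, so the chain rule gives $\partial_s\Phi=\hd_\theta(s)\mathcal E(s)$. By homogeneity,
\[
 V_\theta(s)=\sum_a\pi_\theta(a|s)Q_\theta(s,a)+\theta(s)\mathcal E(s).
\]
Unrolling this along $\pi_\theta$ gives the first identity. Unrolling $V_\theta(s)=(g_\theta+\hr+\hP V_\theta)(s,a)$ along $\pi$ gives the second. \qed

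\subsection{The proof of Lemma~\ref{lem:conc}}
We may assume that each pair has its own i.i.d.\ sequence of outcomes, revealed in order. Apply Bernstein's inequality to the first $n$ outcomes, for each pair and each $n\le T$. Except with probability $4S^2ATe^{-L}$, all visited pairs satisfy
\[
 |e_t|\le\sigma\sqrt{\frac{2L}{n_t}}+\frac{2HL}{3n_t},\qquad
 |\hP_t(s'|\cdot)-P(s'|\cdot)|\le\sqrt{\frac{2P(s'|\cdot)L}{n_t}}+\frac{2L}{3n_t}\le\frac{P(s'|\cdot)}{4H}+\frac{3HL}{n_t}
\]
for all $t\le T$ and all $s'$. If $k_t=1$, which includes all unvisited pairs, then (a) and (b) are trivial, as $|e_t|\le H$. Otherwise $L/n_t=k_t/(3HS)$. Then (a) follows from the first bound and $\sigma\le H/2$, and (b) follows by summing the second bound over $s'$.

For (c), fix a pair, and let $y_t$ equal $1/n_t$ if episode $t$ visits it and $0$ otherwise. Then $\sum_{t\le T}y_t\le2+\log T\le2L$ and $\E_ty_t=d_t/n_t$. As $y_t\in[0,1]$, we have $\E_te^{-y_t}\le e^{-\E_ty_t/2}$. By Markov's inequality, $\sum_{t\le T}(\E_ty_t/2-y_t)\le L$ except with probability $e^{-L}$, and this gives (c). The total failure probability is at most $5S^2ATe^{-L}\le1/T$. \qed

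\subsection{The proof of Lemma~\ref{lem:compare}}
Let $\alpha=(1-\frac1{4H})^{-1}$, so that $\alpha^H\le4/3$. For every function $v$ with values in $[0,1]$, Lemma~\ref{lem:conc}(b) gives
\[
 \hP v\le\alpha(Pv+2k)\qquad\text{and}\qquad Pv\le\alpha(\hP v+2k).
\]
Let $f$ be a function on pairs with values in $[0,1]$, supported on one layer. Take $v(s)$ to be the expectation of $f$ under $\pi$ in the empirical model, starting from $s$. Unrolling the first inequality in the true MDP gives
\[
 \ip{\hd^\pi}{f}\le2\ip{d^\pi}{f}+4\ip{d^\pi}{k}.
\]
The second inequality gives the same bound with the two models exchanged. Taking $f$ to be the indicator of a pair proves the first part of \eqref{eq:transfer}. Taking $f$ to be the restriction of $k$ to each layer in turn, and summing, proves the second part.

Let $\Delta(s,a)=V^*(s)-Q^*(s,a)\ge0$. Then $(\hr+\hP V^*)(s,a)-V^*(s)=(e-\Delta)(s,a)$. Summing against $\hd^\pi$ gives $\hJ^\pi-J^*=\ip{\hd^\pi}{e-\Delta}$. Since $\Delta$ vanishes along $\pi^*$, the bounds \eqref{eq:sim} follow from $|e|\le H\sqrt k$ and the Cauchy--Schwarz inequality. \qed

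\subsection{The proof of Lemma~\ref{lem:onpolicy}}
Along a trajectory of $\pi$, let $Z_h=X_h+\Delta(s_h,a_h)\in[0,H+1]$. Then
\[
 \sum_hZ_h-J^*=\sum_h\big(X_h+V^*(s_{h+1})-Q^*(s_h,a_h)\big)
\]
is a sum of martingale differences, and its variance is $\ip{d^\pi}{\sigma^2}$. Given the trajectory up to $s_{h+1}$, the mean of $\sum_{j>h}Z_j$ is $V^*(s_{h+1})\le H-1$. Therefore
\[
 \ip{d^\pi}{\sigma^2}\le\E\Big(\sum_hZ_h\Big)^2=\sum_h\E\big[Z_h\big(Z_h+2V^*(s_{h+1})\big)\big]\le3HJ^*\le3H^2.
\]

For the second claim, let $v=|\hV^\pi-V^\pi|$ and write
\[
 \hQ^\pi-Q^\pi=e+(\hP-P)(\hV^\pi-V^*)+P(\hV^\pi-V^\pi).
\]
The function $|\hV^\pi-V^*|$ is bounded both by $H$ and by $v+V^*-V^\pi$. So Lemma~\ref{lem:conc} gives
\[
 |\hQ^\pi-Q^\pi|\le\sigma\sqrt{2L/n}+3Hk+\frac1{4H}P(V^*-V^\pi)+\Big(1+\frac1{4H}\Big)Pv.
\]
Under $\pi$, the mean of $(V^*-V^\pi)(s_h)$ is the expected sum of the gaps $\Delta$ from step $h$ on, which is at most $J^*-J^\pi$. Unrolling along $\pi$ thus yields
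\[
 |\hJ^\pi-J^\pi|\le\frac13(J^*-J^\pi)+\frac43\big\langle d^\pi,\sigma\sqrt{2L/n}+3Hk\big\rangle.
\]
Apply this to $\pi_t$, take $\E_t$, and sum over $t$. By the Cauchy--Schwarz inequality, the first claim and Lemma~\ref{lem:conc}(c),
\[
 \sum_{t\le T}\big\langle d_t,\sigma\sqrt{2L/n_t}\big\rangle\le\sqrt{3H^2T\cdot12L^2SA}=6HL\sqrt{SAT}.
\]
Together with \eqref{eq:budget}, this shows that the second terms in \eqref{eq:decomp} sum to at most $\frac13\sum_t\rho_t+\tO(H\sqrt{SAT}+H^2S^2A)$. Rearranging concludes the proof. \qed

\end{document}
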